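# Hidden Convexity and Attainable Characteristics in Dopant Profiling of One-Dimensional Unipolar Diodes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In optimal dopant profiling one prescribes the current that a semiconductor device should deliver and searches for a doping profile that produces it. The profile acts on the current through the nonlinear drift-diffusion system, which raises two basic questions. Is a design that satisfies the optimality conditions really the best one? And which currents, at one or several voltages, can be obtained by doping at all?

Existence of optimal designs and first-order conditions go back to [HP02, BP03]. Local second-order conditions are given in [HP07a], and uniqueness is discussed in [HP07b]. The closest earlier work is the analysis of the one-dimensional unipolar diode by Burger, Hinze and Pinnau [BHP07]. They prove uniqueness of the Lagrange multipliers and show that, at one voltage, every current of the correct sign is attainable. Their uniqueness theorem for designs concerns a functional that penalizes the total charge instead of the doping, and it covers amplifications of the current up to the factor 3/2. Convex formulations of doping design are known for closed-form transit time models without a self-consistent field [JBD05].

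We study both questions for the model of [BHP07], that is, for one space dimension, one carrier type, constant mobility and fixed contact densities. The voltage $U$, the Debye length and the size and sign of the doping $C$ are arbitrary. We prove two properties of the current $J(U,C)$:

- The function $\log\frac{J(U,C)}{e^U-1}$ is **jointly concave in the voltage and the doping profile** (Theorem 1).
- For every profile, $J$ is an **operator monotone function of $e^U$**. More precisely, $J=\int_0^1\frac{e^U-1}{1-t+te^U}\,d\nu(t)$ with a positive measure $\nu$ (Theorem 2).

The first property answers the uniqueness question for the standard least-squares functional. If the current is to be multiplied by a factor $q$ with $1\le q\le 4e^{3/2}\approx17.9$, there is exactly one stationary point for every reference profile and every regularization parameter. For any other $q>0$, some reference profile and parameter give two global minimizers (Theorems 3 and 4).

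Together, the two properties describe what doping of unrestricted size and sign can achieve. The function $\log\big((e^U-1)/J\big)$ must be convex in $U$ with slopes in $[0,1]$. Conversely, every such target can be met within the factor $5/2$ on an arbitrarily long compact voltage interval (Theorem 5). We also determine the closure of the set of attainable currents at three voltages, and the closed convex hull of all characteristics (Theorem 6).

Section 2 introduces the model, and Section 3 contains the two structure theorems. They are applied to optimal designs in Section 4 and to attainable characteristics in Section 5.

## 2 The Model and the Design Problem

We fix the scaled Debye length $\lambda>0$ and the contact densities $n_0,n_1>0$. For $C\in L^2(0,1)$ and $U\in\mathbb R$, the potential $V\in H^2(0,1)$ and the Slotboom variable $u\in H^1(0,1)$ solve

$$\lambda^2V_{xx}=e^Vu-C,\qquad (e^Vu_x)_x=0,\qquad u(0)=1,\quad u(1)=e^U,\tag{1}$$

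$$V(0)=\log n_0,\qquad V(1)=\log n_1-U.\tag{2}$$

General positive boundary values of $u$ reduce to these by rescaling $u$ and shifting $V$. The constant current $J=e^Vu_x$ is given by the classical formula (cf. [MRS90])

$$J=\frac{e^U-1}{R},\qquad R:=\int_0^1e^{-V}dx.\tag{3}$$

We write $r:=\log R$ and use two equivalent forms of the system.

**Nonlocal form.** Integration gives $u(x)=R^{-1}\big(\int_x^1e^{-V}+e^U\int_0^xe^{-V}\big)$. With

$$N(V,U,r)(x):=\int_0^1\exp\big(V(x)-V(y)+U\mathbf 1_{y<x}-r\big)\,dy,$$

system (1) therefore becomes

$$\lambda^2V_{xx}=N(V,U,r)-C,\qquad \int_0^1e^{-V}dx=e^r.\tag{4}$$

**Form relative to equilibrium.** For $U=0$ we have $u=1$, and the potential $V_e$ is the unique minimizer of $\int_0^1(\frac{\lambda^2}2V_x^2+e^V-CV)\,dx$ subject to (2). The functions $\mu:=\lambda^{-2}e^{V_e}$ and $\rho:=e^{-V_e}$ are continuous and positive. In terms of $w:=V_e-V$ the system reads

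$$w_{xx}=\mu\,(1-ue^{-w}),\qquad u_x=J\rho e^w,\qquad w(0)=0,\quad u(0)=1,\tag{5}$$

$$w(1)=U,\qquad u(1)=e^U,\tag{6}$$

and $R=\int_0^1\rho e^w\,dx$. We recall the standard existence argument.

**Lemma 1.** *System (5), (6) has a real solution. For every real solution, $w$ and $\log u$ take values between $0$ and $U$.*

*Proof.* The function $u$ is monotone, and the bound for $w$ follows from the maximum principle. For existence, take a continuous $w$ with values between $0$ and $U$. Determine $(u,J)$ from the second equation and the boundary values of $u$, and then solve the first equation, which is monotone, for a new $w$. The new function obeys the same bounds, is bounded in $C^2$, and depends continuously on the old one. Schauder's theorem yields a fixed point. ∎

Uniqueness of the solution is known [GS92] and will also follow from Lemma 2. We may thus write $J(U,C)$, $R(U,C)$ and $r(U,C)$.

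For the design problem, fix $U>0$, a reference profile $C^*\in H^1(0,1)$ with current $J^0:=J(U,C^*)$, and a target $J^*=qJ^0$ with $q>0$. Following [HP02, BHP07], we consider

$$G_\alpha(C):=\frac12\big(J(U,C)-J^*\big)^2+\frac\alpha2\|C-C^*\|^2\to\min_{C\in\mathcal K}.\tag{7}$$

Here $\alpha>0$, the norm $\|\cdot\|$ and the scalar product $\langle\cdot,\cdot\rangle$ are those of $H^1(0,1)$, and

$$\mathcal K:=\{C\in C^*+H_0^1(0,1):\ C_-\le C\le C_+\}$$

with bounds $C_-\le C^*\le C_+$. The choice $C_\pm=\pm\infty$ gives problem (14), (16) of [BHP07].

## 3 Structure of the Current

### 3.1 Convexity

We relax both equations in (4). A pair $(W,\vartheta)\in H^2(0,1)\times\mathbb R$ is called *feasible for* $(U,C)$ if $W$ satisfies (2) and

$$\lambda^2W_{xx}\ge N(W,U,\vartheta)-C\quad\text{a.e.},\qquad \int_0^1e^{-W-\vartheta}dx\le1.\tag{8}$$

**Lemma 2.** *Let $(V,r)$ solve (4), (2), and let $(W,\vartheta)$ be feasible for the same data. Then $\vartheta\ge r$, with equality only if $W=V$.*

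*Proof.* Assume $\vartheta\le r$. Let $K(x,y)>0$ be the integrand of $N(V,U,r)$, and let $\psi:=W-V$. Then $\psi$ vanishes at the contacts and

$$\lambda^2\psi_{xx}(x)\ge\int_0^1K(x,y)\big(e^{\psi(x)-\psi(y)}-1\big)\,dy\quad\text{a.e.}$$

The right-hand side is continuous in $x$. It would be strictly positive at a positive global maximum of $\psi$, so that $\psi$ would be strictly convex near this interior maximum. This is impossible, and hence $W\le V$. It follows that

$$e^\vartheta\ge\int_0^1e^{-W}dx\ge\int_0^1e^{-V}dx=e^r\ge e^\vartheta .$$

Thus $\vartheta=r$ and $W=V$. ∎

The step from a comparison principle to convexity is familiar from Hamilton–Jacobi–Bellman equations. Here it gives an exact convex relaxation of the drift-diffusion system.

**Theorem 1.** *For all $U\in\mathbb R$ and $C\in L^2(0,1)$,*

$$r(U,C)=\min\{\vartheta:\ (W,\vartheta)\text{ is feasible for }(U,C)\text{ for some }W\}.\tag{9}$$

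*The function $r$ is jointly convex and continuously differentiable on $\mathbb R\times L^2(0,1)$, and it is nonincreasing in $C$. In particular, on each of the half-spaces $U>0$ and $U<0$, the function $\log|J|$ is jointly concave and nondecreasing in $C$.*

*Proof.* Formula (9) follows from Lemmas 1 and 2. The exponents in (8) are linear in $(W,U,\vartheta)$, and (2) is affine in $(W,U)$. Hence the feasible quadruples $(W,\vartheta,U,C)$ form a convex set, and (9) shows that $r$ is convex. A feasible pair remains feasible if $C$ is increased, so $r$ is nonincreasing in $C$. The assertion on $J$ follows from (3), because $\log|e^U-1|$ is concave on both half-lines.

For differentiability we apply the implicit function theorem to (4). The linearization with respect to $(V,r)$ is a compact perturbation of an isomorphism from $(H^2\cap H_0^1)\times\mathbb R$ onto $L^2\times\mathbb R$. An element $(\psi,\delta)$ of its kernel satisfies

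$$\lambda^2\psi_{xx}(x)=\int_0^1K(x,y)\big(\psi(x)-\psi(y)-\delta\big)dy,\qquad \delta=-\frac1R\int_0^1e^{-V}\psi\,dx.$$

After a change of sign we may assume $\delta\le0$. The argument of Lemma 2 then gives $\psi\le0$, and the second equation forces $\psi=0$ and $\delta=0$. The linearization is therefore invertible. ∎

### 3.2 Complex Voltages

We now fix the doping profile and study the dependence on the voltage.

**Theorem 2.** *For every $C\in L^2(0,1)$ there is a finite positive measure $\nu$ on $[0,1]$ such that, for all $U\in\mathbb R$,*

$$\frac1{R(U,C)}=\int_0^1\frac{d\nu(t)}{1-t+te^U},\qquad J(U,C)=\int_0^1\frac{e^U-1}{1-t+te^U}\,d\nu(t).\tag{10}$$

*In particular, $J(\cdot,C)$ extends holomorphically to the strip $|\operatorname{Im}U|<\pi$.*

The last integrand is the characteristic of two ideal Shockley diodes connected back to back. Thus every diode in our model has exactly the characteristic of a parallel bank, in general a continuous one, of such pairs.

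For the proof we consider complex solutions $(w,u,J)$ of (5), (6) with $0\le\operatorname{Im}U<\pi$. Such a solution is called *monotone* if $\operatorname{Im}w$ is nondecreasing. We begin with a maximum principle for the field, which is related to the proof of [BHP07, Theorem 2].

**Lemma 3.** *Let $\theta\in C^2([0,1])$ and $\varphi\in C^1([0,1])$ be real functions that agree at $0$ and $1$. If $\varphi_x>0$ and $\theta_{xx}=-k(\varphi-\theta)$ with a function $k>0$, then $\theta_x>0$ on $[0,1]$.*

*Proof.* Let $x_0$ be a minimum point of $\theta_x$. Then $\varphi(x_0)=\theta(x_0)$, either by the boundary condition or because $\theta_{xx}(x_0)=0$. If $\theta_x(x_0)\le0$, then $\varphi-\theta$ is strictly increasing near $x_0$. Hence $\theta_{xx}$ is positive to the left of $x_0$ and negative to the right. So $x_0$ is a strict local maximum of $\theta_x$ in $[0,1]$, a contradiction. ∎

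**Lemma 4.** *Let $(w,u,J)$ be a monotone solution with $U=\sigma+i\tau$, $0\le\tau<\pi$.*

(i) *The number $R=\int_0^1\rho e^wdx$ is nonzero and $0\le\arg R\le\tau$.*

(ii) *If $\tau>0$, then $\operatorname{Im}w_x>0$ on $[0,1]$. If $\tau=0$, the solution is real.*

(iii) *The quantities $\|w\|_{C^2}$, $\|u\|_{C^1}$ and $|J|$ are bounded, uniformly for $U$ in compact subsets of $\{0\le\operatorname{Im}U<\pi\}$.*

*Proof.* Set $\theta:=\operatorname{Im}w$, $c:=\cos(\tau/2)>0$ and

$$H(x):=\int_0^1\rho(y)\exp\big(w(y)-w(x)+U\mathbf 1_{y<x}\big)\,dy .$$

Since $\theta$ increases from $0$ to $\tau$, the integrand lies in the convex sector $0\le\arg\le\tau$. Any function $f$ with values in this sector satisfies $c\int|f|\le|\int f|\le\int|f|$. Hence $H(x)$ is a nonzero element of the sector. As $H(0)=H(1)=R$, this proves (i).

Integrating the equation for $u$ gives $J=(e^U-1)/R$ and $m:=ue^{-w}=H/R$. The sector inequality, applied to $H$ and to $R$, yields

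$$M^{-1}\le|u|\le M,\qquad M:=e^{|\sigma|}/c.\tag{11}$$

Let $\eta:=\arg H-\arg R\in[-\tau,\tau]$. Then $\varphi:=\theta+\eta$ is a continuous argument of $u$ that agrees with $\theta$ at both contacts, and

$$\varphi_x=\operatorname{Im}\frac{u_x}u=\rho\,\operatorname{Im}\frac{e^U-1}{H},\qquad \theta_{xx}=-\mu|m|\sin\eta .$$

If $\tau>0$, then $\tau<\arg(e^U-1)<\pi$, and therefore $\varphi_x>0$. Since $|\eta|<\pi$, Lemma 3 applies with $k=\mu|m|\sin\eta/\eta$. If $\tau=0$, then $\theta=0$, and $w$, $J$, $u$ are real. This proves (ii). In both cases $0\le\varphi\le\tau$.

To prove (iii) we use the function

$$F:=-\operatorname{Re}w-\log\cos(\theta-\tau/2).$$

Differentiating twice and dropping the nonnegative term that contains $\theta_x^2$, we obtain

$$\begin{aligned}F_{xx}&\ge\mu\Big(|m|\big(\cos\eta-\tan(\theta-\tau/2)\sin\eta\big)-1\Big)\\&=\mu\big(|u|\,e^F\cos(\varphi-\tau/2)-1\big)\ \ge\ \mu\Big(\frac cM e^F-1\Big).\end{aligned}$$

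At the contacts $e^F\le M$, so the maximum principle gives $|e^{-w}|\le e^F\le M/c$. Together with (11) this bounds $w_{xx}$, and hence $w$ in $C^2$. Finally, $|R|\ge c^2M^{-1}\int_0^1\rho\,dx$ bounds $J$ and $u_x$. ∎

*Proof of Theorem 2.* Let $S:=\{0<\operatorname{Im}U<\pi\}$. We regard (5) as an initial value problem with parameters $(J,p)\in\mathbb C^2$, where $p=w_x(0)$. Let $\mathcal O$ be the open set of parameters for which the solution exists on $[0,1]$, satisfies $\operatorname{Im}w_x>0$ there, and has $\operatorname{Im}w(1)<\pi$. The solution depends holomorphically on the parameters. Define

$$\Gamma:=\{(J,p)\in\mathcal O:\ u(1)=e^{w(1)}\},\qquad P:\Gamma\to S,\quad P(J,p):=w(1).$$

*Step 1: compactness.* Consider monotone solutions whose voltages converge to some $U$ with $0\le\operatorname{Im}U<\pi$. By Lemma 4 (iii), the Arzelà–Ascoli theorem and (5), a subsequence converges in $C^1\times C^1\times\mathbb C$ to a monotone solution for $U$. If $U\in S$, the limit belongs to $\Gamma$ by Lemma 4 (ii). Hence $P$ is proper. If $U$ is real, the limit is the unique real solution.

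*Step 2: small voltages.* The parameters $(J,p)=(0,0)$ give $w=0$ and $u=1$. The linearization of (5) at this solution is

$$\psi_{xx}=-\mu(\phi-\psi),\qquad\phi_x=j\rho,\qquad\psi(0)=\phi(0)=0,$$

where $(\psi,\phi,j)$ is the variation of $(w,u,J)$. If $\psi(1)=\phi(1)=0$, then $j=0$, $\phi=0$ and $\psi=0$. Hence $(J,p)\mapsto(u(1)-e^{w(1)},w(1))$ is biholomorphic near the origin. For small complex $U$ there is thus exactly one solution of (5), (6) with small $(J,p)$.

This solution satisfies $w=U\psi+O(|U|^2)$ in $C^1$, where $(\psi,\phi)$ is the real solution of the linearization with $\psi(1)=\phi(1)=1$. Lemma 3 gives $\psi_x>0$. The solution for $U=i\tau$ with small $\tau>0$ therefore belongs to $\Gamma$, and $\Gamma$ is not empty. By Step 1, all points of $P^{-1}(U)$ tend to the origin as $U\to0$. So this fibre has at most one point for small $U\in S$.

*Step 3: continuation.* We use two standard facts on analytic sets [Ch89, Chapter 1]:

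- A compact analytic subset of an open set in $\mathbb C^n$ is finite.
- A proper holomorphic map with finite fibres from a nonempty analytic set of pure dimension one to a domain in $\mathbb C$ is onto. Outside a discrete subset of the domain it is a locally biholomorphic covering with a constant finite number of sheets.

By the first fact, the fibres of $P$ are finite. As the zero set of one holomorphic function of two variables, $\Gamma$ has dimension at least one at each point, and the finiteness of the fibres excludes dimension two. So the second fact applies, and by Step 2 there is exactly one sheet.

Consequently $R=\int_0^1\rho e^wdx$ is a holomorphic function of $U$ outside a discrete subset of $S$. It is locally bounded and locally bounded away from zero, by the proof of Lemma 4. Hence it extends to a holomorphic function on $S$ without zeros, with $\operatorname{Im}R\ge0$. By Step 1 it is continuous up to the real axis, with boundary values $R(U,C)>0$. The reflection principle extends it to $|\operatorname{Im}U|<\pi$.

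*Step 4: representation.* The function $f(z):=1/R(\log z)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and satisfies $\operatorname{Im}f\le0$ in the upper half-plane. Every such function is a Stieltjes function [SSV12, Chapter 7], that is,

$$f(z)=\frac{a}{z}+b+\int_{(0,\infty)}\frac{d\tilde\nu(s)}{z+s},\qquad a,b\ge0,\quad\tilde\nu\ge0,\quad\int\frac{d\tilde\nu(s)}{1+s}<\infty .$$

The substitution $t=1/(1+s)$ gives (10), with masses $a$ at $t=1$ and $b$ at $t=0$. ∎

**Corollary 1.** *For every $C\in L^2(0,1)$ we have $0\le\partial_Ur\le1$, and $R$ is a concave function of $z=e^U$. For $U>0$,*

$$\frac1{e^U-1}\le\partial_U\log J\le\frac{e^U}{e^U-1},\qquad e^{-U}\le\frac{J(U,C)}{|J(-U,C)|}\le e^U .$$

*Proof.* By (10), $\partial_Ur$ is an average of the numbers $tz/(1-t+tz)\in[0,1]$. Moreover, $R$ is a multiple of a weighted harmonic mean of positive affine functions of $z$, and hence concave. The inequalities follow from (3) and the bounds on $\partial_Ur$. ∎

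Thus no doping profile switches more steeply, or rectifies more strongly, than the ideal diode $J=e^U-1$.

### 3.3 Barrier Profiles

To show that the above results are sharp we construct two families of devices. A profile is called *regular* if it is smooth and equals $n_0$ near $0$ and $n_1$ near $1$, so that the contacts are charge neutral. Any smooth $V_e$ that equals $\log n_0$ near $0$ and $\log n_1$ near $1$ is the equilibrium potential of the regular profile $C=e^{V_e}-\lambda^2(V_e)_{xx}$. We may therefore prescribe $V_e$, as in [BP03]. The resulting profiles are in general large and change sign.

For $D\in L^2(0,1)$ let $\mathcal GD\in H^2\cap H^1_0$ solve $-\lambda^2(\mathcal GD)_{xx}=D$.

**Lemma 5.** *For every probability measure $\omega$ on $[0,1]$ there are regular profiles $C_k$ such that, for each $U\in\mathbb R$,*

$$\frac{R(U,C_k+D)}{R(0,C_k)}\to\int_0^1e^{Ux-(\mathcal GD)(x)}\,d\omega(x),$$

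*uniformly for $D$ in bounded subsets of $L^2(0,1)$.*

*Proof.* Choose smooth probability densities $f_k$ with compact support in $(0,1)$ that converge weakly to $\omega$. Define equilibrium potentials by $e^{-V_k}=k+k^2f_k$, modified in sufficiently thin layers to meet the contact values. Then $\int_0^1e^{V_k}dx\to0$, and the probability measures $e^{-V_k}dx/R(0,C_k)$ converge weakly to $\omega$.

Let $(V,u)$ solve (1), (2) with doping $C_k+D$. Then $v:=V_k+\mathcal GD-V$ satisfies

$$\lambda^2v_{xx}=e^{V_k}\big(1-ue^{\mathcal GD-v}\big),\qquad v(0)=0,\quad v(1)=U.$$

The maximum principle gives $|v|\le|U|+\|\mathcal GD\|_\infty$. Hence $\|v_{xx}\|_{L^1}\to0$ and $v\to Ux$, uniformly in $x$ and in bounded $D$. Now $R(U,C_k+D)=\int_0^1e^{v-\mathcal GD}e^{-V_k}dx$, and the functions $e^{Ux-\mathcal GD}$ form a relatively compact subset of $C([0,1])$. This gives the assertion. ∎

In this family the currents tend to zero. A thin barrier between highly doped regions lets us prescribe their size as well.

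**Lemma 6.** *For every finite positive measure $\omega\ne0$ on $[0,1]$ there are regular profiles $C_k$ with $R(U,C_k)\to\int_0^1e^{tU}d\omega(t)$, locally uniformly in $U\in\mathbb R$.*

*Proof.* By approximation we may assume $d\omega=f\,dt$ with $f$ smooth and positive. By Corollary 1 it suffices to prove convergence for each fixed $U$.

On $I_\varepsilon:=[\frac12,\frac12+\varepsilon]$ we set $e^{V_e(1/2+\varepsilon t)}=\varepsilon/f(t)$. Outside $I_\varepsilon$ we set $e^{V_e}=\varepsilon^{-3}$, except in four monotone transition layers of total length $\varepsilon^2$. The integral of $\rho$ over the complement of $I_\varepsilon$ then tends to zero. By Lemma 1,

$$R=\int_0^1e^{w(1/2+\varepsilon t)}f(t)\,dt+o(1),\tag{12}$$

so $J$ is bounded. Hence $u\to1$ uniformly to the left of $I_\varepsilon$, and $u\to e^U$ uniformly to its right. On $I_\varepsilon$ we have $|w|\le|U|$ and $w_{xx}=O(\varepsilon)$. So $w$ differs there from its linear interpolant by $o(1)$, and $|w_x|\le M/\varepsilon$ with a constant $M>0$.

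We claim that $w(\frac12)\to0$. Suppose that $w(\frac12)\ge2\delta>0$ along a sequence, and let $b<\frac12$ be the last point before $\frac12$ with $w(b)=\delta$. On $[b,\frac12]$ we have $1-ue^{-w}\ge c_\delta>0$ for small $\varepsilon$. Thus $w$ is convex there and $0\le w_x\le M/\varepsilon$, which gives $\frac12-b\ge\delta\varepsilon/M$. Integrating (5) over this interval, we find

$$\frac M\varepsilon\ge\frac{c_\delta}{\lambda^2\varepsilon^3}\Big(\frac{\delta\varepsilon}M-\varepsilon^2\Big),$$

which fails for small $\varepsilon$. The case $w(\frac12)\le-2\delta$ is excluded in the same way with reversed signs.

The same argument for $w-U$ and $ue^{-U}$ on the right gives $w(\frac12+\varepsilon)\to U$. Hence $w(\frac12+\varepsilon t)\to tU$ uniformly, and (12) completes the proof. ∎

## 4 Uniqueness of Optimal Designs

Problem (7) has a minimizer, because $J(U,\cdot)$ is continuous on $L^2$ and $H_0^1$ embeds compactly into $L^2$. We call $C\in\mathcal K$ a *stationary point* if $G_\alpha'(C)(\tilde C-C)\ge0$ for all $\tilde C\in\mathcal K$.

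### 4.1 Amplification of the Current

Hard constraints on the current lead directly to a convex problem.

**Corollary 2.** *For any voltages $U_i\ne0$ and bounds $J_i>0$, the set of all $C\in\mathcal K$ with $|J(U_i,C)|\ge J_i$ for every $i$ is closed and convex. If it is nonempty, it contains exactly one profile closest to $C^*$.*

*Proof.* This follows from Theorem 1 and the projection theorem. ∎

For one constraint $J\ge J^*$ with $J^*\ge J^0$, the closest profile satisfies $J=J^*$, since otherwise it could be moved towards $C^*$. Hence the limit problem (23) of [BHP07] has exactly one solution for every attainable $J^*\ge J^0$.

The least-squares functional need not be convex. Nevertheless, it has no spurious stationary points over a wide range of targets.

**Theorem 3.** *Let $U>0$ and $1\le q\le4e^{3/2}$. Then, for every $C^*\in H^1(0,1)$, all bounds $C_-\le C^*\le C_+$ and every $\alpha>0$, problem (7) has exactly one stationary point, which is the global minimizer.*

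*Proof.* By Theorem 1, the function $\ell(C):=\log(J(U,C)/J^0)$ is concave and nondecreasing. Stationarity of $C$ means

$$\langle C-C^*,\tilde C-C\rangle\ge\kappa\,\ell'(C)(\tilde C-C)\quad\text{for all }\tilde C\in\mathcal K,\qquad\kappa:=\frac{J(J^*-J)}\alpha,$$

where $J=J(U,C)$. If $\kappa<0$, the choice $\tilde C=\min(C,C^*)$ gives $-\|(C-C^*)_+\|^2\ge0$. Then $C\le C^*$ and $J\le J^0\le J^*$, a contradiction. So $\kappa\ge0$, and concavity yields

$$\langle C-C^*,\tilde C-C\rangle\ge\kappa\big(\ell(\tilde C)-\ell(C)\big)\quad\text{for all }\tilde C\in\mathcal K.\tag{13}$$

The choice $\tilde C=C^*$ gives

$$\|C-C^*\|^2\le\kappa\,\ell(C).\tag{14}$$

If $q=1$, then $\ell(C)\le0$ and hence $C=C^*$. Let $q>1$. Then $\kappa=0$ is impossible, since it would imply both $J=J^*$ and $C=C^*$. Thus $\kappa>0$ and $0\le\ell(C)<\log q$.

Let $C_1,C_2$ be stationary points with values $\kappa_i$, $\ell_i$ and $d_i:=\|C_i-C^*\|$. We test (13) for each of them with the other. If $\ell_1=\ell_2$, the sum of the two inequalities gives $C_1=C_2$. If $\ell_1<\ell_2$, the Cauchy–Schwarz inequality gives

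$$0<\kappa_1(\ell_2-\ell_1)\le d_1(d_2-d_1),\qquad\kappa_2(\ell_2-\ell_1)\ge d_2(d_2-d_1).$$

Hence $d_2>d_1>0$ and $\kappa_2/\kappa_1\ge d_2/d_1$. By (14) we have $\kappa_1\ell_1\ge d_1^2>0$, so the first inequality also gives $\ell_2/\ell_1\le d_2/d_1$. Therefore

$$\kappa_1/\ell_1\le\kappa_2/\ell_2.\tag{15}$$

On the other hand, $\kappa_i/\ell_i=(J^0)^2g(\ell_i)/\alpha$, where

$$g(\ell):=\frac{e^\ell(q-e^\ell)}\ell,\qquad\ell^2e^{-\ell}g'(\ell)=q(\ell-1)-e^\ell(2\ell-1).\tag{16}$$

Let $0<\ell<\log q$. For $\ell\le1$, the last expression equals $(q-e^\ell)(\ell-1)-\ell e^\ell$ and is negative. For $\ell>1$, it is negative exactly if $q<e^\ell(2\ell-1)/(\ell-1)$. This bound attains its minimum $4e^{3/2}$ only at $\ell=3/2$. So $g$ is strictly decreasing on $(0,\log q)$, which contradicts (15). ∎

*Remark 1.* If the misfit in (7) is replaced by $\frac12(\log J-\log J^*)^2$, the same proof applies with $\kappa=(\log q-\ell)/\alpha$. Then $\kappa/\ell$ is strictly decreasing for every $q>1$, and the stationary point is unique for all $q\ge1$.

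### 4.2 Sharpness of the Range

**Theorem 4.** *Let $U>0$ and $C_\pm=\pm\infty$, and suppose that $0<q<1$ or $q>4e^{3/2}$. Then there are a regular profile $C^*$ and an $\alpha>0$ for which (7) has at least two global minimizers.*

*Proof.* Let $\varepsilon\in(0,1]$, and take $C^*=C_k$ from Lemma 5 with $\omega$ proportional to $(1-\varepsilon)\delta_0+\varepsilon e^{-U/2}\delta_{1/2}$. Put $\alpha=a(J^0)^2$ with $a>0$. The functionals $\Phi_k^a(D):=(J^0)^{-2}G_\alpha(C_k+D)$ converge, uniformly in $a$ and on bounded subsets of $H_0^1$, to

$$\Phi^a(D)=\frac12\big(j(\Lambda D)-q\big)^2+\frac a2\|D\|^2,$$

where

$$\Lambda D:=(\mathcal GD)(\tfrac12),\qquad j(\ell):=\frac1{1-\varepsilon+\varepsilon e^{-\ell}}.$$

Minimizers of $\Phi_k^a$ satisfy $a\|D\|^2\le(1-q)^2$. By weak lower semicontinuity, if $k\to\infty$ and $a_k\to a>0$, every weak accumulation point of minimizers of $\Phi_k^{a_k}$ minimizes $\Phi^a$.

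If $D$ minimizes $\Phi^a$, then $\Lambda D$ minimizes the scalar function

$$\gamma_b(\ell):=\frac12\big(j(\ell)-q\big)^2+\frac b2\ell^2,\qquad b:=a/\|\Lambda\|^2 .$$

For $\ell\neq0$ we have $\gamma_b'(\ell)=\ell\,(b-g_\varepsilon(\ell))$ with $g_\varepsilon:=(q-j)j'/\ell$. We choose $\varepsilon$ and a number $\ell_0$ strictly between $0$ and $\ell_q:=j^{-1}(q)$ such that $\ell_0g_\varepsilon'(\ell_0)>0$:

- If $q>4e^{3/2}$, then $\varepsilon=1$ and $\ell_0=3/2$ have this property by (16).
- If $q<1$, we take $\ell_0=-2$ and $\varepsilon$ small. Indeed, as $\varepsilon\to0$ we have $\ell_q\to-\infty$ and $\ell_0g_\varepsilon'(\ell_0)/\varepsilon\to(1-q)e^2/2>0$.

Whenever $\gamma_b'(\ell_0)=0$, we then have $\gamma_b''(\ell_0)<0$. So $\ell_0$ minimizes $\gamma_b$ for no $b>0$. The minimizers of $\gamma_b$ tend to $\ell_q$ as $b\to0$ and to $0$ as $b\to\infty$. We fix $0<a_-<a_+$ such that the corresponding two sets of minimizers lie strictly on opposite sides of $\ell_0$.

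Suppose that $\Phi_k^a$ has a unique minimizer $D_k(a)$ for all $k$ and $a$. For fixed $k$, weak limits of minimizers along a convergent sequence of positive weights with positive limit are again minimizers. Hence $a\mapsto\Lambda D_k(a)$ is continuous. For large $k$, its values at $a_-$ and $a_+$ lie on opposite sides of $\ell_0$, so $\Lambda D_k(a_k)=\ell_0$ for some $a_k\in[a_-,a_+]$. Along a subsequence we obtain a minimizer $D$ of some $\Phi^a$ with $\Lambda D=\ell_0$, a contradiction. ∎

## 5 Attainable Characteristics

We finally ask which curves $J(\cdot,C)$ occur when $\lambda$, $n_0$, $n_1$ are fixed and the doping is unrestricted. By Theorem 1 and Corollary 1, the function $r(\cdot,C)$ is convex with slopes in $[0,1]$. Up to a universal factor in the current, this is the only restriction. The proof uses the idea of Erdős and Kővári [EK56] of approximating a logarithmically convex function by a sparse sum of exponentials.

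**Theorem 5.** *Let $r^*$ be a convex function with slopes in $[0,1]$ on a compact interval $[U_-,U_+]$, and let $J^*(U):=(e^U-1)e^{-r^*(U)}$. Then there is a regular profile $C$ with*

$$\frac25\le\frac{J(U,C)}{J^*(U)}\le\frac52\qquad\text{for all }U\in[U_-,U_+]\setminus\{0\}.$$

*Proof.* Let $h:=\log2$ and $P_0:=U_-$. Given $P_{k-1}<U_+$, let $P_k\le U_+$ be the largest number such that the chord of $r^*$ over $[P_{k-1},P_k]$ exceeds $r^*$ by at most $h$. We extend this chord to an affine function $L_k$. Every step but the last has length at least $h$, so $P_n=U_+$ for some $n$. For $k<n$, maximality gives a point $Q_k\in(P_{k-1},P_k)$ at which $L_k-r^*=h$.

By convexity, $L_k\le r^*$ outside $(P_{k-1},P_k)$, and the slopes $t_k\in[0,1]$ of $L_k$ are nondecreasing in $k$. Comparing neighbouring lines at $Q_k$, we find for $k<n$ that

$$L_{k-1}\le L_k-h\ \text{ to the right of }Q_k,\qquad L_{k+1}\le L_k-h\ \text{ to the left of }Q_k,$$

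where the first inequality requires $k\ge2$. On $[P_{i-1},P_i]$ we therefore have $0\le L_i-r^*\le h$, and $L_k-r^*\le-(|k-i|-1)h$ for $k\ne i$. Summing two geometric series gives

$$1\le\sum_{k=1}^ne^{L_k-r^*}\le2+2+2=6\qquad\text{on }[U_-,U_+].$$

Since $\sqrt6<5/2$, the assertion follows from Lemma 6 with $\omega=6^{-1/2}\sum_ke^{L_k(0)}\delta_{t_k}$. ∎

*Remark 2.* No universal factor $M<\sqrt2$ is possible. Take $r^*(U)=\max(0,U)$ on $[-L,L]$. If a profile matches this target within the factor $M$, concavity of $R$ in $e^U$ gives $M\ge R(0,C)\ge(2-o(1))/M$ as $L\to\infty$.

For three voltages, and for linear constraints on the characteristic, Theorems 1 and 2 give the exact answer.

**Theorem 6.**

(i) *Let $U_1<U_2<U_3$ be nonzero, let $J_iU_i>0$, and set $z_i:=e^{U_i}$ and $R_i:=(z_i-1)/J_i$. Then*

$$\inf_{C\in L^2(0,1)}\ \sum_{i=1}^3|J(U_i,C)-J_i|^2=0$$

*holds if and only if $1\le R_3/R_1\le z_3/z_1$ and*

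$$\frac{(z_3-z_2)R_1+(z_2-z_1)R_3}{z_3-z_1}\ \le\ R_2\ \le\ R_1^{\frac{U_3-U_2}{U_3-U_1}}\,R_3^{\frac{U_2-U_1}{U_3-U_1}}.\tag{17}$$

(ii) *With respect to locally uniform convergence on $\mathbb R$, the closed convex hull of $\{J(\cdot,C):C\in L^2(0,1)\}$ consists exactly of the functions $\int_0^1\frac{e^U-1}{1-t+te^U}\,d\nu(t)$ with finite measures $\nu\ge0$.*

*Both statements remain true if only regular profiles are admitted.*

*Proof.* (i) The condition on $R_3/R_1$ and the lower bound in (17) are necessary by Corollary 1. The upper bound is necessary by Theorem 1.

Conversely, the condition on $R_3/R_1$ provides measures $\omega_0=a\delta_0+b\delta_1$ with $a,b\ge0$, and $\omega_1=c\,\delta_s$ with $c>0$ and $s\in[0,1]$, both of which satisfy $\int e^{tU_i}d\omega(t)=R_i$ for $i=1,3$. At $U_2$ they give the lower and the upper bound in (17), respectively. A convex combination of them therefore matches all three values, and Lemma 6 applies.

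(ii) The stated set of functions is convex. It is closed by weak compactness, since the value at $U=1$ bounds the mass of $\nu$. By Theorem 2 it contains every characteristic.

Lemma 6 with $\omega=c^{-1}\big((1-t)\delta_0+t\delta_1\big)$ shows that the function belonging to $\nu=c\,\delta_t$ is a limit of characteristics of regular profiles, for all $c>0$ and $t\in[0,1]$. Convex combinations of these measures are weakly dense among the finite nonnegative measures, which completes the proof. ∎

For four or more voltages we have determined the attainable currents only up to the factor in Theorem 5 and up to the convex hull. All proofs rely on the one-dimensional unipolar structure, and we make no claim for bipolar or multi-dimensional devices.
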